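# Exact Noise and Sparsity Thresholds for the Q-Heuristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is seldom told how much noise its examples contain. McCreath showed that the Q-heuristic, given exact probability covers, identifies concepts stochastically in the limit under two conditions. The noise must not exceed the heuristic's parameter $\epsilon$, and the hypothesis space must be $j^{-\alpha}$-sparse for some $\alpha<1$. We determine how far these conditions can be relaxed. Let $0<\epsilon<1$, and let $\eta$ be the exponent of convergence of the prior. The heuristic succeeds on all countable hypothesis spaces if and only if the noise is at most $\eta(1-\epsilon)/(\epsilon^{-\eta}-1)$, read as a limit when $\eta=0$. Up to this level no sparsity is needed. Above it, for every $g$ tending to zero, we construct a $g$-sparse space on which the heuristic fails with probability 1. Sparsity instead governs the number of examples required. For every prior and every $\alpha>0$ we determine which moments of the convergence time are finite on all $j^{-\alpha}$-sparse spaces. With the inverse square prior and noise at most $\epsilon$, the expected time is finite on all of them exactly when $\alpha<1$.

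## 1 Introduction

The conditions in an identification theorem may describe the learner, or they may only describe the proof. The difference matters when the learner is used in an environment that does not quite meet them. This is the usual situation with noise, since the noise level supplied to a learning system is a guess.

The Q-heuristic is the Bayesian score used by the system LIME of McCreath and Sharma [9]. It depends on a prior $\pi$ and a noise parameter $\epsilon$. McCreath [8] proved that maximizing it identifies any finite concept class stochastically in the limit, provided the true noise $\mu$ is at most $\epsilon$. He extended this to infinite classes whose hypothesis space is *$g$-sparse*, with $g(j)=j^{-\alpha}$ and $\alpha<1$. He also asked about the expected number of examples needed before the correct hypothesis is induced.

Our answers are expressed through the decreasing function
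$$\mu^*(s)=\frac{s(1-\epsilon)}{\epsilon^{-s}-1}\quad(0<s\le1),\qquad \mu^*(0)=\frac{1-\epsilon}{\ln(1/\epsilon)},$$
and the exponent $\eta=\inf\{s>0:\sum_j\pi_j^s<\infty\}$. For $0<\epsilon<1$ we show that the heuristic:

- identifies the target in every finite hypothesis space if and only if $\mu\le\mu^*(0)$;
- identifies the target in every countable hypothesis space if and only if $\mu\le\mu^*(\eta)$, a threshold that is not raised by any sparsity condition with $g\to0$; and
- has finite expected convergence time in every $j^{-\alpha}$-sparse space, for $\alpha>0$ and $\pi_j\propto(j+1)^{-\beta}$, if and only if $\alpha<\beta-1$ and $\mu\le\mu^*((1+\alpha)/\beta)$.

The last statement is a case of a criterion for arbitrary priors and moments. As $\mu^*(1)=\epsilon$, McCreath's noise condition is optimal precisely for the priors with $\eta=1$. His sparsity condition can be dropped for identification, but it is the exact condition for finite expected time under the inverse square prior. All our lower bounds concern this heuristic, not arbitrary learners.

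Several ingredients of the positive results are known. Barron and Cover [1] proved almost sure identification in a correctly specified countable model; see also Hutter [5]. Summability of a power of the prior is used in [1] and by Zhang [12]. The inequality $\mathbb E(q_h/q_c)^s\le1$ that we use for likelihood ratios is the *central condition* of van Erven et al. [2], and related conditions appear in Kleijn and van der Vaart [6]. These ideas supply sufficient conditions. We find the exact noise range in which the Q-heuristic satisfies the inequality for all concepts, and show that the resulting threshold is necessary for each individual prior.

The closest lower bounds are those of Grünwald and Langford [3], who showed that Bayesian and minimum description length (MDL) classifiers can be inconsistent under misspecification. Zhu and Srebro [14] found the exact worst-case limiting error of MDL, and Zhu, Ohannessian and Srebro [13] extended the analysis to PAC-Bayesian prediction. Those results are agnostic, and the prior is chosen as part of the counterexample. Here the prior is given in advance, the instance space is countable, and the learner's model is wrong in one number only. We borrow from [3] the device of giving each competing hypothesis its own independent bit. Poland and Hutter [10] showed that hypotheses crowding the truth can slow MDL, as measured by prediction loss. Moments of the time of an estimator's last error were studied, in a different setting, by Hjort and Fenstad [4].

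Section 2 recalls the model, and section 3 proves the thresholds. Section 4 exhibits failure on two very simple classes, one of them from [8]. Section 5 discusses what remains open.

## 2 Probabilistic Identification and Convergence Time

We use the model of [8]. Let $X$ be a countable instance space with distribution $D$. Instances of probability zero play no part and are discarded. The *cover* of $h\subseteq X$ is $\theta(h)=D(h)$, and $\mathrm{error}(c,h)=\theta(c\,\triangle\,h)$. A hypothesis space is a finite or infinite list $H=(h_0,h_1,\dots)$. We identify each hypothesis with its extension and allow repetitions. The target concept $c$ occurs in $H$.

An oracle $O\in\{\mathrm{Pos},\mathrm{Neg}\}^\infty$ fixes the signs of the examples $e_1,e_2,\dots$. Their instances are drawn independently, according to the sign, from
$$G^+=\mu_pD+(1-\mu_p)D(\,\cdot\mid c)\qquad\text{or}\qquad G^-=\mu_nD+(1-\mu_n)D(\,\cdot\mid X\setminus c).$$
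Positive examples may be requested only if $c\ne\emptyset$, and negative ones only if $c\ne X$. The levels $\mu_p,\mu_n\in[0,1]$ are fixed, and we write $\mu=\max(\mu_p,\mu_n)$. A *problem* is a choice of $X,D,H,c$ and $O$.

**Definition 1 (Convergence time).** The *convergence time* $T$ is the supremum of those $m$ for which the learner's conjecture after $m$ examples has nonzero error. It is $0$ if there is no such $m$.

**Definition 2 ($g$-sparse [8]).** Let $g:\mathbb N\to(0,1]$. The space $H$ is *$g$-sparse* if for each $c'\in\{\emptyset,X,h_0,h_1,\dots\}$ there is $w_{c'}>0$ such that, for all large $j$, either $\mathrm{error}(c',h_j)=0$ or $\mathrm{error}(c',h_j)\ge w_{c'}g(j)$. A problem is $g$-sparse if its hypothesis space is.

Besides the Borel–Cantelli lemmas and the strong law of large numbers, we use two standard facts.

- *Ville's inequality.* A nonnegative supermartingale starting at $1$ ever reaches the level $y>0$ with probability at most $1/y$.
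- *Cramér's theorem*, in two special cases. For fixed $0<\kappa<x<1$ and $\rho>1$, as $v\to\infty$,
$$\Pr[\mathrm{Bin}(v,\kappa)\ge xv]=e^{-v\,\mathrm{kl}(x,\kappa)+o(v)},\qquad \Pr[\mathrm{Poisson}(v)\ge\rho v]=e^{-v(\rho\ln\rho-\rho+1)+o(v)},$$
where $\mathrm{kl}(x,\kappa)=x\ln\frac x\kappa+(1-x)\ln\frac{1-x}{1-\kappa}$.

## 3 Thresholds for the Q-heuristic

Fix $\epsilon\in(0,1)$ and a prior with $\pi_j>0$ and $\sum_j\pi_j=1$. Write $k_j=\ln(1/\pi_j)$. A hypothesis $h$ gives an example the weight
$$q_h(x,\mathrm{Pos})=\begin{cases}\epsilon+(1-\epsilon)/\theta(h)&x\in h,\\ \epsilon&x\notin h,\end{cases}\qquad q_h(x,\mathrm{Neg})=q_{X\setminus h}(x,\mathrm{Pos}).$$

> **Algorithm 1** (McCreath [8]).
> *Input:* $H$, $\pi$, $\epsilon$, the covers $\theta(h_j)$, and examples $e_1,\dots,e_m$.
> *Output:* the hypothesis of least index that maximizes $Q_m(h_j)=\ln\pi_j+\sum_{i\le m}\ln q_{h_j}(e_i)$.

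The maximum exists because $q_h(x,\cdot)\le1/D(x)$ for every $h$ and the prior is summable. From now on $T$ refers to this algorithm.

All correct hypotheses have the same weights, so only one of them can ever be output. Call it $h_*$, and its prior $\pi_*$. The algorithm therefore identifies the target stochastically in the limit exactly when $T<\infty$ almost surely. We write
$$d_j=\mathrm{error}(c,h_j),\qquad L_m(j)=\prod_{i\le m}\frac{q_{h_j}(e_i)}{q_c(e_i)}.$$

There is a useful symmetry. Complementing every hypothesis, exchanging the signs, and exchanging $\mu_p$ with $\mu_n$ preserves Q-values, errors and sparsity. So we may carry out calculations for positive examples, and may assume $\mu=\mu_p$ in lower bounds.

Note also that $\mu^*(s)=(1-\epsilon)\big/\int_0^{\ln(1/\epsilon)}e^{sy}\,dy$. Hence $\mu^*$ is continuous and strictly decreasing on $[0,1]$.

### 3.1 Comparing one hypothesis with the target

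For $c\neq\emptyset$ and a single positive example, put
$$\Phi_s(h)=\mathbb E\,(q_h/q_c)^s .$$
We need to know when $\Phi_s(h)\le1$ for all $h$. For $z>0$ and $0<s\le1$ define
$$\psi_s(z)=\frac{s(z-1)}{z^s-1},\qquad \psi_0(z)=\frac{z-1}{\ln z},$$
with value $1$ at $z=1$. These functions are positive and continuous in $s\in[0,1]$, and $\mu^*(s)=\epsilon\,\psi_s(1/\epsilon)$.

**Lemma 1.** *For $0\le s\le1$ the function $\psi_s$ is nondecreasing and concave. It is strictly concave if $s<1$.*

*Proof.* We have $\psi_1\equiv1$ and $\psi_0(z)=\int_0^1z^y\,dy$. For $0<s<1$,
$$\psi_s(z)=\int_0^1\Big[(1-y+yz^s)^{1/s}\Big]^{1-s}dy .$$
For $0<y<1$, the bracket has derivative $y\,(y+(1-y)z^{-s})^{1/s-1}$ in $z$, which is positive and decreasing. So the bracket is increasing and strictly concave, and so is its $(1-s)$-th power. □

We first evaluate $\Phi_s$ at the hypothesis that covers everything.

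**Lemma 2.** *Suppose $0<\theta(c)<1$. Put*
$$z=\frac1{\epsilon+(1-\epsilon)/\theta(c)},\qquad p=\epsilon(1-\theta(c)),\qquad J_s=(1-p)\psi_s(z)+p\,\psi_s(1/\epsilon).$$
*Then for $0\le s\le1$,*
$$\frac{\Phi_s(X)-1}{s}=\frac{1-z}{\psi_s(z)}\left(\frac{\mu_pJ_s}{\mu^*(s)}-1\right),\tag{1}$$
*where at $s=0$ the left side means $\mathbb E\ln(q_X/q_c)$. Moreover $J_1=1$, and $J_s<1$ for $s<1$.*

*Proof.* The ratio $q_X/q_c$ equals $z<1$ on $c$ and $1/\epsilon$ off $c$. The second case has probability $\nu p$, where $\nu=\mu_p/\epsilon$. So the left side of (1) is
$$-(1-\nu p)\frac{1-z}{\psi_s(z)}+\nu p\,\frac{1/\epsilon-1}{\psi_s(1/\epsilon)} .$$
Since $(1-p)z=\theta(c)$, we have $(1-p)z+p/\epsilon=1$. Equivalently, $p(1/\epsilon-1)=(1-p)(1-z)$, and substituting this gives (1). The same identity and strict concavity give $J_s<\psi_s(1)=1$ for $s<1$. Finally $J_1=1$ because $\psi_1\equiv1$. □

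This one hypothesis decides the question for all the others.

**Lemma 3.** *Let $0<s\le1$. If $\Phi_s(X)\le1$, then $\Phi_s(h)\le1$ for every $h\subseteq X$.*

*Proof.* Put $a=(1-\epsilon)/\epsilon$, $f(t)=(1+a/t)^s-1$ and $t_0=\theta(c)$. For nonempty $h$ we have $q_h^s=\epsilon^s\big(1+f(\theta(h))1_h\big)$.

With respect to $D$, the measure $\epsilon^sq_c^{-s}G^+$ has a constant density $w>0$ on $c$ and a constant density $\lambda w\ge0$ off $c$. If $c=X$, take $\lambda=0$. As $\Phi_s(c)=1$, for $t=\theta(h)>0$ we get
$$\Phi_s(h)-1=w\Big[f(t)\big(\theta(h\cap c)+\lambda\,\theta(h\setminus c)\big)-f(t_0)\,t_0\Big].\tag{2}$$
For $h=\emptyset$ the first term in the bracket is absent, and the claim is clear. Otherwise we must show
$$\theta(h\cap c)+\lambda\,\theta(h\setminus c)\le W(t),\qquad\text{where } W(t)=t_0f(t_0)/f(t).\tag{3}$$

The function $W(t)$ is a positive multiple of $t\,\psi_s(1+a/t)$, whose second derivative is $a^2t^{-3}\psi_s''(1+a/t)$. By Lemma 1, $W$ is concave and $W(t)/t$ is nonincreasing. Also $W(t_0)=t_0$. The assumption on $X$ says that $t_0+\lambda(1-t_0)\le W(1)$. Since $W(1)\le1$, it follows that $\lambda\le1$.

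If $t\le t_0$, the left side of (3) is at most $t\le W(t)$. If $t>t_0$, it equals $\lambda t+(1-\lambda)\theta(h\cap c)$, which is at most $t_0+\lambda(t-t_0)$. This affine function is at most $W$ at $t_0$ and at $1$, and hence between them by concavity. □

**Lemma 4.** *Let $s_0\in[0,1]$ and $\mu\le\mu^*(s_0)$. In every problem there are $\gamma>0$ and $\sigma\in(0,1]$, with $\sigma>s_0$ or $\sigma=1$, such that for all $j$, all $0<s\le\sigma$ and all $y\ge0$,*
$$\Pr\big[Q_m(h_j)\ge Q_m(h_*)\text{ for some }m\ge y\big]\le(\pi_j/\pi_*)^s\,e^{-\gamma s(\sigma-s)d_jy}.\tag{4}$$

*Proof.* Consider positive examples first. If $c=X$ or $\mu_p\le\epsilon$, take $\sigma=1$. Then $\Phi_1(X)\le1$, trivially in the first case and by (1) in the second. Otherwise $s_0<1$, and Lemma 2 gives $\mu_pJ_{s_0}<\mu^*(s_0)$. By continuity $\mu_pJ_\sigma<\mu^*(\sigma)$ for some $\sigma\in(s_0,1)$, so again $\Phi_\sigma(X)\le1$. In all cases Lemma 3 gives $\Phi_\sigma(h)\le1$ for every $h$.

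Let $Y=(q_h/q_c)^{\sigma/2}$. Then
$$2\big(1-\Phi_{\sigma/2}(h)\big)=\big(1-\Phi_\sigma(h)\big)+\mathbb E(Y-1)^2,$$
and both terms on the right are nonnegative. The ratio $q_h/q_c$ is at most $\epsilon$ on $c\setminus h$ and at least $1/\epsilon$ on $h\setminus c$. Hence $|Y-1|\ge1-\epsilon^{\sigma/2}$ on $c\,\triangle\,h$.

If $\mu_p>0$, then $G^+\ge\mu_pD$, so the second term is at least a fixed positive multiple of $\mathrm{error}(c,h)$. If $\mu_p=0$, then $G^+\ge D$ on $c$, so the second term is at least a fixed positive multiple of $\theta(c\setminus h)$. In this case $\sigma=1$ and $\lambda=0$, and (2) shows that the first term is at least $wa\,\theta(h\setminus c)$. Either way there is $\gamma>0$ with
$$\Phi_{\sigma/2}(h)\le1-\gamma\,\mathrm{error}(c,h)\qquad\text{for all }h.$$

Now $\Phi_s(h)$ is convex in $s$ and $\Phi_0(h)=1$. Interpolating on $[0,\sigma/2]$ and on $[\sigma/2,\sigma]$ gives
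$$\Phi_s(h)\le1-\gamma s(\sigma-s)\,\mathrm{error}(c,h)\qquad(0\le s\le\sigma).$$
By symmetry there is such a bound for negative examples. Taking the smaller $\sigma$ and the smaller $\gamma$ makes it valid for each sign that occurs.

It follows that $L_m(j)^se^{\gamma s(\sigma-s)d_jm}$ is a nonnegative supermartingale starting at $1$. The inequality $Q_m(h_j)\ge Q_m(h_*)$ means $L_m(j)\ge\pi_*/\pi_j$, so Ville's inequality gives (4). □

### 3.2 A finite hypothesis space

**Theorem 1.** *If $\mu\le\mu^*(0)$, then $T<\infty$ almost surely in every problem with finite $H$. If $\mu>\mu^*(0)$, there is a problem with two hypotheses in which $T=\infty$ almost surely, whatever the prior.*

*Proof.* For the first claim, apply Lemma 4 with $s_0=0$ and $s=\sigma/2$ to each incorrect hypothesis, and let $y\to\infty$.

For the second, take $X=\{0,1\}$, $c=\{0\}$, $H=(c,X)$ and positive examples only. As $\theta(c)\to1$ we have $z\to1$ and $p\to0$, so $J_0\to1$. For $\theta(c)$ close to $1$, (1) therefore gives $\mathbb E\ln(q_X/q_c)>0$. By the strong law, $X$ is preferred to $c$ from some point on. □

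### 3.3 An infinite hypothesis space

The prior is now on $\mathbb N=\{0,1,\dots\}$, so $k_j\to\infty$. Recall that $\eta=\inf\{s>0:\sum_j\pi_j^s<\infty\}\in[0,1]$. When $\mu\le\mu^*(0)$, each incorrect hypothesis is eventually rejected. Failure can then come only from an endless supply of new ones, and the following construction provides it.

Let $g:\mathbb N\to(0,1]$ tend to zero and let $0<\kappa\le1/2$. For $\ell\ge1$, the set
$$I_\ell=\{j\ge1:\ 2^{-\ell}<g(j)\le2^{1-\ell}\}$$
is finite. Let $X$ consist of a point $o$ and disjoint *blocks* $X_\ell$, where $X_\ell$ is a copy of $\{0,1\}^{I_\ell}$. Put $D(o)=1-\kappa$ and $D(X_\ell)=\kappa2^{-\ell}$. Within a block the bits are independent, and each equals $1$ with probability $\kappa$.

For $j\in I_\ell$ let $A_j=\{x\in X_\ell:x_j=1\}$, and let $A_0=\emptyset$. Define two hypothesis spaces:
$$H^+:\ h_j=\{o\}\cup A_j,\qquad\qquad H^-:\ h_j=X\setminus A_j .$$
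In both, the target is $h_0$ and all examples are positive. For $j\ge1$ and $i\neq j$,
$$\kappa^2g(j)/2\le d_j=D(A_j)\le\kappa^2g(j),\qquad D(A_j\setminus A_i)\ge(1-\kappa)d_j.\tag{5}$$
Thus $h_j$ is at distance at least $d_j/2$ from every other hypothesis, and the same is true of its distance from $\emptyset$ and from $X$. Both spaces are therefore $g$-sparse.

When $g(j)=(j+1)^{-\alpha}$ with $\alpha$ and $\kappa$ rational, both spaces are uniformly decidable and have computable covers, as required in [8].

**Lemma 5.** *In each of the following cases, the conclusion holds for $H^+$ with all sufficiently small $\kappa$.*

*(a) If $\mu_p>\mu^*(0)$, then $T=\infty$ almost surely.*

*(b) If $0<u\le1$, $\mu_p>\mu^*(u)$ and $\sum_j\pi_j^u=\infty$, then $T=\infty$ almost surely.*

*(c) If $0<u\le1$, $\mu_p>\mu^*(u)$, $r>0$ and $\sum_j\pi_j^ug(j)^{-r}=\infty$, then $\mathbb E\,T^r=\infty$.*

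*Proof.* Put $b=(1-\epsilon)/(1-\kappa)^2\le4$, and let $j\ge1$. An example in $A_j$ multiplies $L_m(j)$ by at least $1/\epsilon$. At $o$, the weights of $h_0$ and $h_j$ are both at least $1$ and differ by at most $bd_j$, so their logarithms also differ by at most $bd_j$. Elsewhere the weights agree. If $N_j(m)$ counts the examples in $A_j$ among the first $m$, then
$$\ln L_m(j)\ge N_j(m)\ln(1/\epsilon)-m\,b\,d_j.\tag{6}$$

In case (a), $\mu_p\ln(1/\epsilon)>b$ for small $\kappa$. Since $N_1(m)/m\to\mu_pd_1$, we get $L_m(1)\to\infty$ almost surely.

For (b) and (c), put $\rho=\epsilon^{-u}$, take $\kappa<1/\rho$, and define
$$\Gamma=(1-\kappa)\mu_p\rho\ln(1/\epsilon)-b,\qquad C=(1-\kappa)\mu_p\,\frac{\mathrm{kl}(\rho\kappa,\kappa)}{\kappa}>0 .$$
These measure the gain in score, and the cost in probability, when $A_j$ receives $\rho$ times its share of the noise. As $\kappa\to0$ we have $\mathrm{kl}(\rho\kappa,\kappa)/\kappa\to\rho\ln\rho-\rho+1$, and so
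$$u\Gamma-C\ \longrightarrow\ \mu_p(\epsilon^{-u}-1)-u(1-\epsilon).$$
The limit is positive because $\mu_p>\mu^*(u)$. For small $\kappa$ we may therefore fix $K>0$ with $KC<u$ and $K\Gamma>1$. Put
$$n_j=\lceil Kk_j/d_j\rceil,\qquad v_j=\lceil(1-\kappa)\mu_pKk_j/\kappa\rceil .$$

Generate the examples in two independent stages. First decide, for each example, whether it is $o$ or which block it visits. Then draw the bits for the first, second, and later visits to each block. Define two events:

- $B_j$: at least $v_j$ of the first $n_j$ examples visit the block containing $A_j$.
- $S_j$: bit $j$ equals $1$ in at least $\rho\kappa v_j$ of the first $v_j$ visits to that block.

The events $S_j$ depend on different bits. They are therefore mutually independent, and independent of the whole family $(B_j)$.

The block containing $A_j$ has $G^+$-probability $\mu_pd_j/\kappa$. The count in $B_j$ is thus binomial with mean at least $\mu_pKk_j/\kappa\to\infty$, and Chebyshev's inequality gives $\Pr[B_j]\to1$. By Cramér's theorem,
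$$\Pr[S_j]=e^{-(KC+o(1))k_j}\ge\pi_j^u\qquad\text{for large }j.$$
On $B_j\cap S_j$, inequality (6) gives $\ln L_{n_j}(j)\ge K\Gamma k_j-4$, which exceeds $k_j$ for large $j$. Then $\pi_jL_{n_j}(j)>1>\pi_0$, so the only correct hypothesis is not output at time $n_j$. Hence, for large $j$, we have $T\ge n_j$ on $B_j\cap S_j$.

Suppose $\sum_j\Pr[S_j]=\infty$, as it is in case (b). Almost surely infinitely many $S_j$ occur. Condition on which ones do. Along that sequence of indices $\Pr[B_j]\to1$, so almost surely infinitely many of the corresponding $B_j$ occur too. Since $n_j\to\infty$, we get $T=\infty$.

It remains to treat (c) when $\sum_j\Pr[S_j]<\infty$. Choose $j_0$ so that $\sum_{j\ge j_0}\Pr[S_j]\le1/2$. Choose it also so large that for $j\ge j_0$ the preceding estimates hold, $\Pr[B_j]\ge1/2$, and $n_j\ge1/g(j)$. For $j\ge j_0$, consider the event that $B_j\cap S_j$ occurs and no other $S_i$ with $i\ge j_0$ occurs. These events are disjoint, and the $j$-th has probability at least $\pi_j^u/4$. Hence
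$$\mathbb E\,T^r\ge\tfrac14\sum_{j\ge j_0}\pi_j^ug(j)^{-r}=\infty.\qquad□$$

**Theorem 2.** *Let $\pi$ be any positive prior on $\mathbb N$, with exponent $\eta$.*

*(a) If $\mu\le\mu^*(\eta)$, then $T<\infty$ almost surely in every problem, sparse or not.*

*(b) If $\mu>\mu^*(\eta)$, then for every $g:\mathbb N\to(0,1]$ tending to zero there is a $g$-sparse problem in which $T=\infty$ almost surely.*

*Proof.* (a) Apply Lemma 4 with $s_0=\eta$. Since $\sigma>\eta$ or $\sigma=1$, the series $\sum_j\pi_j^\sigma$ converges. Take $s=\sigma$ and $y=0$ in (4). By the Borel–Cantelli lemma, almost surely only finitely many hypotheses ever score as well as $h_*$. Now take $s=\sigma/2$ and let $y\to\infty$. Almost surely each incorrect hypothesis does so only finitely often.

(b) If $\eta=0$, use Lemma 5(a). Otherwise, by continuity, there is $u\in(0,\eta)$ with $\mu>\mu^*(u)$. Then $\sum_j\pi_j^u=\infty$, and Lemma 5(b) applies. □

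Part (b) uses a single target. It therefore also limits the heuristic's performance on finite concept classes when, as in Theorem 1 of [8], the hypothesis space may be infinite. Some values of the threshold follow.

| Order of $\pi_j$ | $\eta$ | Largest tolerated noise | Value at $\epsilon=0.01$ |
|---|---|---|---|
| $1/(j\ln^2j)$ | $1$ | $\epsilon$ | $0.010$ |
| $1/j^2$ | $1/2$ | $(\epsilon+\sqrt\epsilon)/2$ | $0.055$ |
| $2^{-j}$ | $0$ | $(1-\epsilon)/\ln(1/\epsilon)$ | $\approx0.215$ |

### 3.4 The number of examples

Slow convergence has a second cause, which is present even without noise. A hypothesis slightly smaller than the target gains a little from every example that it covers. If the omitted instances are late to appear, it takes the lead. The space $H^-$ exploits this, and the proof uses Wald's change of measure at a first passage time [11].

**Lemma 6.** *Let $r>0$, $0<s<1$ and $U\subseteq\{1,2,\dots\}$. Suppose that*
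$$\sum_{j\in U}\pi_j^s<\infty\qquad\text{and}\qquad\sum_{j\in U}\pi_j\big(k_j/g(j)\big)^r=\infty .$$
*Then $\mathbb E\,T^r=\infty$ for $H^-$ with all sufficiently small $\kappa$, at every noise level.*

*Proof.* Deleting finitely many indices, we may assume $\sum_{j\in U}\pi_j^s\le1/2$. Since $1-\epsilon^s>s(1-\epsilon)$, every small $\kappa$ satisfies
$$s(1-\epsilon)\le(1-\kappa)^2(1-\epsilon^s).\tag{7}$$

The target is $X$, so the instances have law $D$ and $q_c\equiv1$. The weight $q_j=q_{h_j}$ equals $\epsilon$ on $A_j$. Elsewhere it equals $1+(1-\epsilon)d_j/(1-d_j)$, which is at most $1+2d_j\le2$. It is a probability density with respect to $D$. Let $\Pr_j$ and $\mathbb E_j$ refer to independent instances with this density.

Let $\tau_j$ be the first $m$ with $L_m(j)\ge1/\pi_j$. When $\tau_j$ is finite,
$$T\ge\tau_j\ge k_j/(2d_j)\qquad\text{and}\qquad L_{\tau_j}(j)\le2/\pi_j.\tag{8}$$
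The mean $\mathbb E_j\ln q_j$ is a positive Kullback–Leibler divergence, so $\Pr_j[\tau_j<\infty]=1$.

Let $i,j\in U$ be distinct. By (5), an instance drawn under $\Pr_j$ lies in $A_i$ with probability at least $D(A_i\setminus A_j)\ge(1-\kappa)d_i$. Using $(1+x)^s\le1+sx$, then $d_i\le\kappa$, and then (7),
$$\mathbb E_j\,q_i^s\le1+\frac{s(1-\epsilon)d_i}{1-\kappa}-(1-\epsilon^s)(1-\kappa)d_i\le1 .$$
Ville's inequality applied to $L_m(i)^s$ gives $\Pr_j[\tau_i<\infty]\le\pi_i^s$.

For $j\in U$, let $F_j$ be the event that $\tau_j$ is finite and smaller than every other $\tau_i$ with $i\in U$. These events are disjoint, and we have shown that $\Pr_j[F_j]\ge1/2$. The event $F_j\cap\{\tau_j=m\}$ depends only on the first $m$ examples. Summing over $m$ and using (8),
$$\tfrac12\le{\Pr}_j[F_j]=\mathbb E\big[L_{\tau_j}(j)\,1_{F_j}\big]\le(2/\pi_j)\Pr[F_j].$$
So $\Pr[F_j]\ge\pi_j/4$. By (8) and (5),
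$$\mathbb E\,T^r\ge\sum_{j\in U}\frac{\pi_j}4\Big(\frac{k_j}{2d_j}\Big)^r=\infty.\qquad□$$

Under a mild assumption, the two causes we have found are the only ones. Define
$$\eta_r=\inf\Big\{s>0:\ \sum_j\pi_j^s\,g(j)^{-r}<\infty\Big\}.$$

**Theorem 3.** *Let $\pi$ be a positive prior on $\mathbb N$, let $g:\mathbb N\to(0,1]$ tend to zero, and let $r>0$. Consider the conditions*
$$\text{(i)}\quad\sum_j\pi_j\left(\frac{\ln(1/\pi_j)}{g(j)}\right)^r<\infty,\qquad\qquad\text{(ii)}\quad\mu\le\mu^*(\eta_r).$$
*Condition (i) implies $\eta_r\le1$, so that (ii) is then meaningful.*

*(a) If both hold, then $\mathbb E\,T^r<\infty$ in every $g$-sparse problem.*

*(b) Suppose that $g(j)=O(j^{-\alpha})$ for some $\alpha>0$, or that $\eta<1$. Unless both conditions hold, there is a $g$-sparse problem with $\mathbb E\,T^r=\infty$.*

*Proof.* (a) Apply Lemma 4 with $s_0=\eta_r$. For each incorrect $h_j$, let $T_j$ be the supremum of the $m$ with $Q_m(h_j)\ge Q_m(h_*)$, or $0$ if there is none. Then $T^r\le\sum_jT_j^r$.

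By sparsity, $d_j/g(j)$ is bounded away from zero over the incorrect hypotheses. Integrating (4) against $ry^{r-1}\,dy$ gives
$$\mathbb E\,T_j^r\le\frac{C'\,\pi_j^s}{\big(s(\sigma-s)\,g(j)\big)^r}\qquad(0<s<\sigma),$$
where $C'$ depends on neither $j$ nor $s$.

If $\sigma>\eta_r$, fix $s\in(\eta_r,\sigma)$. The bounds are then summable by the definition of $\eta_r$. Otherwise $\sigma=1$. In that case take $s=1-1/k_j$ when $k_j\ge2$, so that $\pi_j^s=e\,\pi_j$ and $s(1-s)\ge1/(2k_j)$. Take $s=1/2$ for the finitely many other $j$. The bounds are then summable by (i).

(b) Suppose first that (i) holds and (ii) fails. If $\eta_r=0$, use Lemma 5(a). Otherwise choose $u\in(0,\eta_r)$ with $\mu>\mu^*(u)$, and use Lemma 5(c).

Now suppose (i) fails. If $\eta<1$, Lemma 6 applies with $U=\{1,2,\dots\}$ and any $s\in(\eta,1)$.

In the remaining case $\eta=1$ and $g(j)=O(j^{-\alpha})$. Choose $u<1$ with $u(1+\alpha r)>1$, and consider the finite sets $V_n=\{j\ge1:n\le k_j<n+1\}$. Infinitely many of them have at least $2\lceil e^{un}\rceil$ members, since otherwise $\eta\le u$. Form $U$ by taking the $\lceil e^{un}\rceil$ largest members of each such set. Then $\sum_{j\in U}\pi_j^s<\infty$ for $u<s<1$.

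Every index taken from $V_n$ is at least $e^{un}$. For $n\ge1$, the contribution of these indices to the series in (i) is therefore at least a fixed positive multiple of $e^{un}e^{-n}e^{\alpha run}$. This tends to infinity, so Lemma 6 applies again. □

**Corollary 1.** *Let $\pi_j\propto(j+1)^{-\beta}$ with $\beta>1$, and let $\alpha,r>0$. Then $\mathbb E\,T^r<\infty$ in every $j^{-\alpha}$-sparse problem if and only if*
$$\alpha r<\beta-1\qquad\text{and}\qquad\mu\le\mu^*\!\left(\frac{1+\alpha r}{\beta}\right).$$
*In particular, for $\beta=2$ and $\mu\le\epsilon$, the expected convergence time is finite in every such problem if and only if $\alpha<1$.*

*Proof.* Take $g(j)=(j+1)^{-\alpha}$, which defines the same sparse spaces. The terms in (i) have order $j^{\alpha r-\beta}\ln^rj$, and $\eta_r=(1+\alpha r)/\beta$. □

## 4 Example Concept Classes

The blocks in $H^+$ serve to meet an arbitrary sparsity requirement. Without that requirement, the threshold of Theorem 2 is already attained by a class of VC dimension one. So the failure does not depend on a rich hypothesis space.

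**Proposition 1.** *Let $X=\mathbb N$ and $h_j=\{0,j\}$, with target $h_0=\{0\}$ and positive examples only. If $\mu_p>\mu^*(\eta)$, there is $\kappa>0$ such that $T=\infty$ almost surely for every $D$ of full support with $D(0)\ge1-\kappa$.*

*Proof.* Inequality (6) holds with $A_j=\{j\}$ and $d_j=D(j)$. If $\eta=0$, argue as in Lemma 5(a). Otherwise choose $u\in(0,\eta)$ with $\mu_p>\mu^*(u)$, and put
$$\rho=\epsilon^{-u},\qquad\Gamma=\mu_p\rho\ln(1/\epsilon)-(1+\kappa)b,\qquad C=\mu_p(\rho\ln\rho-\rho+1).$$
As in Lemma 5, for small $\kappa$ there is $K>0$ with $KC<u$ and $K\Gamma>1$.

Let the examples arrive at the times of an independent Poisson process of rate one, and put $t_j=Kk_j/d_j$. The numbers of occurrences of $j$ by time $t_j$, for $j\ge1$, are independent Poisson variables with means $\mu_pKk_j$. For large $j$, the $j$-th is at least $\rho$ times its mean with probability at least $\pi_j^u$. So almost surely this happens for infinitely many $j$.

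Almost surely the total number $m_j$ of examples by time $t_j$ tends to infinity and is eventually at most $(1+\kappa)t_j$. Hence (6) gives $\ln L_{m_j}(j)\ge K\Gamma k_j>k_j$ infinitely often. □

Next consider the initial segments $c_n=\{1,\dots,n\}$ of $X=\{1,2,\dots\}$, listed in order after $X$ and $\emptyset$. This is the second example of [8]. With $D(x)\propto x^{-3/2}$, the segments accumulate only at $X$, and $\mathrm{error}(X,c_n)$ has order $n^{-1/2}$. The space is thus $j^{-1/2}$-sparse. Under the inverse square prior, Corollary 1 gives finite expected convergence time whenever $\mu\le\mu^*(3/4)$.

The same class shows a limit on transferring such results to Laird's classification noise [7]. In that model, instances are drawn from $D$ and each label is flipped independently with probability $\xi$.

**Proposition 2.** *Let $D$ have full support on $\{1,2,\dots\}$, and let $H$ contain every $c_n$. For every $\xi\in(0,1/2)$, every $\epsilon\in(0,1)$ and every positive prior, $T=\infty$ almost surely under classification noise for all but finitely many targets $c_n$.*

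*Proof.* Put $d=D(n)$ and $t=1-\theta(c_n)$, and take $n\ge2$ so large that $t\le1/2$. The ratio $q_{c_{n-1}}/q_{c_n}$ satisfies the following bounds.

- At $(n,\mathrm{Neg})$, which has probability $\xi d$, it is at least $\frac{1-\epsilon}{\epsilon(t+d)}$.
- At $(n,\mathrm{Pos})$, which has probability at most $d$, it is at least $\epsilon/2$.
- At negative examples beyond $n$, which have total probability at most $t$, it is at least $t/(t+d)\ge e^{-d/t}$.
- At all other examples it is at least $1$.

Its expected logarithm is therefore at least
$$d\left(\xi\ln\frac{1-\epsilon}{\epsilon(t+d)}-\ln\frac2\epsilon-1\right).$$
This is positive for large $n$, because $t+d\to0$. By the strong law, $c_{n-1}$ then outscores $h_*$ from some point on. □

This does not contradict [8]. In the translation of Laird's model given there, the level $\mu_n$ depends on the target and tends to $1$ as $\theta(c)\to1$. Proposition 2 shows that no fixed $\epsilon\in(0,1)$ serves the whole class, however small the positive flip rate.

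## 5 Discussion

Over the range studied here, the two conditions of [8] have separate roles. The tail of the prior determines how far the noise may be underestimated. Sparsity has no effect on that threshold, but it controls how late the last mistake can occur. The failures of identification in section 3 belong to the chosen parameters rather than to the data: for $\mu<1$, Theorem 2(a) restores identification once $\epsilon$ is raised to $\mu$.

One case of the moment question is left open. We have not shown that condition (i) of Theorem 3 is necessary when $\eta=1$ and $g$ is not $O(j^{-\alpha})$ for any $\alpha>0$. Our results also decide finiteness for each fixed target, and do not bound the convergence time averaged over a random target. Finally, it would be useful to know how large the error of the conjectures can remain once the noise threshold is passed.

## References

1. A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37:1034–1054, 1991.
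2. T. van Erven, P. Grünwald, N. Mehta, M. Reid, and R. Williamson. Fast rates in statistical and online learning. *Journal of Machine Learning Research*, 16:1793–1861, 2015.
3. P. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*, 66:119–149, 2007.
4. N. L. Hjort and G. Fenstad. On the last time and the number of times an estimator is more than ε from its target value. *Annals of Statistics*, 20:469–489, 1992.
5. M. Hutter. Discrete MDL predicts in total variation. In *Advances in Neural Information Processing Systems 22*, 2009.
6. B. J. K. Kleijn and A. W. van der Vaart. Misspecification in infinite-dimensional Bayesian statistics. *Annals of Statistics*, 34:837–877, 2006.
7. P. Laird. *Learning from Good and Bad Data.* Kluwer Academic Publishers, 1988.
8. E. McCreath. A probabilistic identification result. In *Algorithmic Learning Theory*, LNAI 1968, pages 131–140. Springer, 2000.
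9. E. McCreath and A. Sharma. ILP with noise and fixed example size: A Bayesian approach. In *Fifteenth International Joint Conference on Artificial Intelligence*, pages 1310–1315, 1997.
10. J. Poland and M. Hutter. MDL convergence speed for Bernoulli sequences. *Statistics and Computing*, 16:161–175, 2006.
11. A. Wald. *Sequential Analysis.* John Wiley & Sons, 1947.
12. T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34:2180–2210, 2006.
13. X. Zhu, M. I. Ohannessian, and N. Srebro. Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644, 2026.
14. X. Zhu and N. Srebro. Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. arXiv:2503.02110, 2025.
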